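# Understanding When ReLU Networks Fit Linearly Separable Data: A Sharp Law in the Initialization Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside the lazy regime, two-layer ReLU networks are known to fit linearly separable data only under special geometric assumptions. We determine what can be guaranteed without them. Let $\gamma$ be the margin and $\kappa$ the initialization scale in mean-field units. For $\gamma\le 1/20$, $\kappa\ge1$, fixed input dimension and large width, the worst-case limit of the exponential loss under Gradient Flow is $\exp(-\Theta(\gamma\kappa))$. The lower bound is attained on five points in the plane, and neither width nor training time removes it. In particular, fitting every $n$-point dataset requires $\kappa=\Omega(\gamma^{-1}\log n)$, and this scale suffices. We also show that convergence at all scales is guaranteed exactly when $\gamma\ge1/\sqrt2$, and that under small initialization an arbitrarily wide network can end with output zero on 99% of a separable dataset of unit vectors.

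## 1 Introduction

Linearly separable data are the first test of a classification algorithm. The perceptron, logistic regression and Leaky ReLU networks [1] all pass it. A ReLU network can represent a linear separator $u$ with two neurons, since $\langle u,x\rangle=\sigma(\langle u,x\rangle)-\sigma(-\langle u,x\rangle)$. Whether training finds a separator is much less clear.

The answer is positive in the lazy regime [2, 3], where neurons stay near their initial positions. Beyond that regime, progress has come through one family of datasets at a time. Phuong and Lampert [4] treated orthogonally separable data. Wang and Ma [5] treated two nearby points with opposite labels, and proved that Gradient Flow (GF) passes through four phases on its way to zero loss. These works leave a basic question open: *does a sufficiently wide ReLU network fit every linearly separable dataset outside the lazy regime?*

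**In this work**, we show that it does not, and we determine the order of the worst possible failure. We study the model of [5] and its variant with both layers trained.

- **A sharp law.** At large width, GF reduces the loss to $\exp(-\Omega(\gamma\kappa))$ on every dataset of margin $\gamma$. On an explicit five-point dataset, the loss stays above $\exp(-O(\gamma(1+\kappa)))$ forever, however wide the network is.
- **A critical scale and width.** The scale needed to fit all $n$-point datasets is $\Theta(\gamma^{-1}\log n)$. Under Neural Tangent Kernel (NTK) scaling, this corresponds to width $\Theta(\gamma^{-2}\log^2n)$.
- **A critical margin.** Convergence at every scale holds for $\gamma\ge1/\sqrt2$ and fails for every smaller margin.
- **Almost total failure.** Under small initialization, the final classifier can be arbitrarily close to random guessing on its own training data.

The orders above are for fixed dimension. In arbitrary dimension, our upper and lower bounds on the scale differ by a factor $O(\sqrt{\log m})$, where $m$ is the width.

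## 2 Other Related Works

For Leaky ReLU, Brutzkus et al. [1] prove convergence on all separable data, and Lyu et al. [6] identify the limit on symmetric data. For ReLU, [1] constructs bad local minima, as well as an orthogonal dataset on which narrow networks fail and wide ones succeed. Wang, Giannakis and Chen [7] obtain a general guarantee by adding noise to the ReLU gates.

Complete analyses of unmodified ReLU training beyond the lazy regime cover orthogonally separable data [4, 8–11], orthogonal or nearly orthogonal data [12–14], regression with a linear target [15], and the two-point problem [5]. Mean-field theorems such as [16, 17] assume convergence of the flow, together with regularity that ReLU on a finite sample does not have.

The closest negative result is due to Boursier and Flammarion [18]. They show that the early alignment of neurons [19] can lead a network of any width to a spurious stationary point. Their example uses the square loss, a nonlinear target and sufficiently small initialization. The idea that alignment can defeat over-parameterization is theirs. Holzmüller and Steinwart [20] give another failure of wide networks in regression.

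In the lazy regime, Ji and Telgarsky [3] show that polylogarithmic width suffices. Munteanu et al. [21] improve the dependence on the margin by modifying the initialization. The lower bounds in these papers concern the capacity of the network or the limits of the kernel analysis. Ours concerns the actual training trajectory, on data that two neurons can fit.

Our proofs use four known ideas: the perceptron direction [1], bounding path length through a gradient inequality [22], the conservation law between layers [23], and the monotonicity of activations on orthogonally separable data [4].

## 3 Preliminaries

**Basic Notations.** We write $\sigma(z)=\max\{z,0\}$ and $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive constants that may change between occurrences. They are absolute unless stated otherwise.

### 3.1 Binary Classification with Two-layer ReLU Networks

A dataset consists of points $(x_i,y_i)\in\mathbb R^d\times\{\pm1\}$, $i\in[n]$, with $d\ge2$, $\|x_i\|\le1$, and weights $\pi_i>0$ that sum to one. The weights may represent multiplicities or probabilities. For an even width $m$, the network and its loss are
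$$f(x;\theta)=\sum_{k=1}^m a_k\sigma(\langle b_k,x\rangle),\qquad \mathcal L(\theta)=\sum_{i=1}^n\pi_i\,\ell(y_if(x_i;\theta)).$$
We take $\ell(q)=e^{-q}$. All our failure results also hold for the logistic loss $\ell(q)=\log(1+e^{-q})$. Neuron $k$ is *active* on $x$ if $\langle b_k,x\rangle>0$.

### 3.2 Gradient Flow and the Initialization Scale

As in [5], we initialize
$$b_k(0)\overset{\rm i.i.d.}{\sim}\tfrac{\kappa_1}{\sqrt m}\,\mathbb U(\mathbb S^{d-1}),\qquad a_k(0)=s_k\tfrac{\kappa_2}{\sqrt m},$$
where half of the signs $s_k$ are $+1$ and half are $-1$. Our theorems cover two modes of training.

- **Frozen mode.** Only the $b_k$ are trained, as in [5], and $\kappa_1,\kappa_2>0$ are arbitrary.
- **Joint mode.** Both layers are trained, and $\kappa_1\le\kappa_2/2$.

A *trajectory* is a locally absolutely continuous solution on $[0,\infty)$ of $\dot\theta\in-\kappa_2^{-2}\partial^\circ\mathcal L(\theta)$. Here $\partial^\circ$ is the Clarke subdifferential in the trained parameters, and the factor $\kappa_2^{-2}$ only fixes the unit of time. Trajectories need not be unique, and our results hold for all of them. We write $\mathcal L(t)=\mathcal L(\theta(t))$.

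The **initialization scale** is
$$\kappa:=\kappa_1\kappa_2/\sqrt d .$$
Small initialization means $\kappa\ll1$. Mean-field scaling keeps $\kappa$ fixed as $m$ grows. NTK scaling is the frozen mode with $\kappa_2=1$ and $\kappa_1=\sqrt{md}$, so that $\kappa=\sqrt m$.

### 3.3 Arbitrary Linearly Separable Data

**Assumption 3.1.** The dataset has margin $\gamma>0$: some unit vector $u$ satisfies $y_i\langle u,x_i\rangle\ge\gamma$ for all $i$.

**Definition 3.2.** A trajectory *abandons* $x_i$ if there is a finite time after which $\langle b_k,x_i\rangle<0$ for all $k$.

An abandoned point has output exactly zero and contributes nothing to the gradient.

## 4 Characterization of the Limiting Loss

**Additional Notations.** Let
$$\Lambda:=\min\{\sqrt d,\ 4\sqrt{\log m}\},\qquad \delta_m:=3e^{-m/20}+4m^{-3}.$$
For $m\ge100$ we have $\delta_m<0.03$. In each statement $\Lambda$ may be replaced by $\sqrt d$. For a fixed $\kappa$, the constructed dataset is then independent of the width.

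### 4.1 A Brief Overview

As long as every point has many active neurons, the separator $u$ supplies a descent direction. Losing most of the active neurons at one point requires a displacement of order $\kappa$. During such a displacement, $\log\mathcal L$ falls by $\Omega(\gamma\kappa)$. This gives the upper bound.

For the lower bound, we show that a displacement of order $\kappa$ can remove *all* active neurons from a region. We use three *driver* points in a plane, placed so that every neuron is pushed by at least one of them. The other points, which we call *hidden*, exert a much weaker force. Training then has three phases.

- **Phase I (sweeping).** Every neuron becomes active on exactly the drivers of its own sign.
- **Phase II (condensation).** Positive and negative neurons concentrate near two directions that are not opposite. This opens a wedge of inputs on which no neuron is active.
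- **Phase III (abandonment).** The hidden points lie in this wedge, which never closes.

The bounds in each phase hold for every individual neuron, with constants independent of $m$.

### 4.2 What the Initialization Scale Guarantees

**Theorem 4.1 (Upper Bound).** Suppose Assumption 3.1 holds and $m\ge C\gamma^{-2}\log(2n/\delta)$. With probability at least $1-\delta$, every trajectory satisfies the following.

**(S1)** For all $t>0$,
$$\mathcal L(t)\le\max\Big\{e^{-\gamma\kappa/840},\ \frac{C}{\gamma^2t}\Big\}.$$

**(S2)** If $e^{-\gamma\kappa/840}<\min_i\pi_i$, then $\mathcal L(t)\to0$.

The proof is in Appendix B.

### 4.3 Permanent Abandonment at Any Width

**Theorem 4.2 (Matching Lower Bound).** Let $0<\gamma\le1/20$ and $\kappa>0$. There is a planar five-point dataset of margin $\gamma$, depending only on $\gamma$ and $\Lambda\kappa$, with the following properties.

**(S1)** Two of its points have opposite labels, equal weights, and total weight
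$$p'\ge\exp\big(-C\gamma(1+\Lambda\kappa)\big).$$

**(S2)** With probability at least $1-\delta_m$, every trajectory abandons both points, and $\mathcal L(t)\to p'\ell(0)$.

**The sharp law.** For fixed $d$, $\gamma\le1/20$ and $\kappa\ge1$, Theorems 4.1 and 4.2 show that the worst-case limiting loss at large width is $\exp(-\Theta(\gamma\kappa))$. This covers both $\gamma\kappa\gg1$, where only rare points can be lost, and $\gamma\kappa\ll1$, where almost all the weight can be lost.

**Robustness.** The two abandoned points receive the same output, so no decision threshold classifies both correctly. The proof tolerates small changes in the angles and the weights. The same points are therefore abandoned when the network is trained on a large i.i.d. sample from this distribution.

### 4.4 Unit-norm Data: Critical Margin and Almost Total Failure

**Theorem 4.3 (Critical Margin).**

**(S1)** If Assumption 3.1 holds with $\gamma\ge1/\sqrt2$, then for every $\kappa>0$, with probability at least $1-n2^{-m/2}$, every trajectory has $\mathcal L(t)\to0$.

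**(S2)** For every $0<\gamma<1/\sqrt2$ and $\kappa>0$, there is a dataset of four unit vectors with margin $\gamma$ such that, with probability at least $1-\delta_m$, every trajectory abandons a point of weight at least $\exp(-C_\gamma(1+\Lambda\kappa))$.

Data as in (S1) are orthogonally separable, so that part is essentially known [4, 8, 9]. Part (S2) shows that no weaker margin condition can replace it.

**Theorem 4.4 (Almost Total Failure).** For every $\varepsilon\in(0,1)$, there is a dataset of unit vectors in dimension $O(\varepsilon^{-2})$, with margin at least $c\varepsilon$, that has the following property. Suppose $\kappa_1\kappa_2\le c\varepsilon$ and, in the joint mode, $\kappa_1/\kappa_2\le c\varepsilon$. Then for every width, with probability at least $1-\delta_m$, every trajectory abandons a label-balanced subset of weight $1-\varepsilon$.

The final accuracy is thus at most $(1+\varepsilon)/2$, whichever label is assigned to output zero.

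### 4.5 Critical Scale and Critical Width

**Corollary 4.5.** Let $\gamma\le1/20$ and $n\ge C$, and consider datasets of $n$ distinct, equally weighted points with margin $\gamma$.

**(S1)** If $\kappa\ge C\gamma^{-1}\log n$ and $m\ge C\gamma^{-2}\log(2n/\delta)$, then on each such dataset the loss tends to zero with probability at least $1-\delta$.

**(S2)** If $\Lambda\kappa\le c\gamma^{-1}\log n$, then on some such dataset points of both labels are abandoned with probability at least $1-\delta_m$.

Under NTK scaling, width $m\ge C\gamma^{-2}(\log^2n+\log(1/\delta))$ is therefore sufficient, whereas (S2) applies whenever $\Lambda^2m\le c\gamma^{-2}\log^2n$.

**Remark 4.6.** In the frozen mode, Theorems 4.1–4.3 and Corollary 4.5 also hold for $b_k(0)\sim\mathcal N(0,\kappa_1^2I_d/md)$, with $\Lambda=4\sqrt{\log m}$. In the frozen mode with logistic loss, their failure statements also hold for the discrete iteration $\theta^+\in\theta-\eta\kappa_2^{-2}\partial^\circ\mathcal L(\theta)$ with any constant $\eta>0$, after replacing $\Lambda\kappa$ by $\max\{\Lambda\kappa,\eta\}$.

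Theorem 4.3(S1) and Corollary 4.5(S1) are proved in Appendix B. The failure results are proved in Appendices C and D.

## 5 Discussion and Comparison

**Comparison with [4, 5].** In these works, condensation simplifies the network on its way to zero loss. In [5], neurons that have switched off on a point can later switch on again. Theorem 4.3 shows that recovery is not guaranteed: on four separable points, the model of [5] can lose a point permanently.

**Comparison with NTK.** For logistic loss, and under a weaker separability assumption, [3] reaches loss $\varepsilon$ at width $O(\gamma^{-8}(\log(n/\delta)+\log^2(1/\varepsilon)))$. Theorem 4.3 and Remark 4.6 show that $m\log m=\Omega(\log^2(1/\varepsilon))$ is necessary, even for unit-norm data of constant linear margin and unlimited training time. Their dependence on $\varepsilon$ is thus optimal up to a factor $\log\log(1/\varepsilon)$. In the worst case, the training that follows the lazy regime does not improve the order of $\log(1/\mathcal L)$.

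**Comparison with [18].** Our failure concerns linearly separable classification, occurs at every initialization scale, and can affect almost all the data. Its size matches a general upper bound. Moreover, the parameters diverge while the drivers' residuals vanish, so permanence cannot be deduced from the stability of a finite stationary point.

## 6 Conclusion and Future Work

For the networks studied here, the worst-case outcome of training on separable data is governed by the product of the margin and the initialization scale. At a fixed scale and dimension, additional width does not remove the failure.

Several cases are not covered. Our networks have no biases. The joint mode requires $\kappa_1\le\kappa_2/2$, which excludes exactly balanced or Gaussian output weights. The upper bound is proved only for the exponential loss. The factor $\gamma$ in the exponent of Theorem 4.2 uses inputs of norm less than one. For unit-norm data, our bounds match in $\kappa$ and $n$ at each fixed margin, and the optimal dependence on $\gamma$ remains open.

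---

# Appendix

## A Proof Preparation

**Normalization.** Replace $a_k$ by $\sqrt m\,a_k/\kappa_2$ and $b_k$ by $\sqrt m\,\kappa_2b_k$. Then
$$f(x)=\frac1m\sum_ka_k\sigma(\langle b_k,x\rangle),\qquad a_k(0)=s_k,\qquad b_k(0)\sim\kappa\sqrt d\;\mathbb U(\mathbb S^{d-1}).$$
Set $q_i=y_if(x_i)$, $\lambda=-\ell'$ and $r_i=\pi_i\lambda(q_i)$. We call $r_i$ the residual. For both losses, $\lambda$ is decreasing and
$$\tfrac12e^{-|q|}\le\lambda(q)\le e^{|q|}.\tag{1}$$

At almost every time, a trajectory satisfies
$$\dot b_k=a_k\sum_i\chi_{ik}r_iy_ix_i,\qquad \dot a_k=\nu\sum_ir_iy_i\sigma(\langle b_k,x_i\rangle).\tag{2}$$
Here $\nu=0$ in the frozen mode and $\nu=\kappa_2^{-4}$ in the joint mode. In both modes, $\nu\|b_k(0)\|^2\le1/4$.

The Clarke subdifferential is the convex hull of limits of gradients, and any null set may be avoided when taking these limits [24, Theorem 2.5.1]. Consequently:

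**(G)** The gate vector $(\chi_{ik})_i$ is a convex combination of activation patterns of vectors arbitrarily close to $b_k$ that are orthogonal to no data point.

In particular, $\chi_{ik}\in[0,1]$. It equals $1$ when $\langle b_k,x_i\rangle>0$ and $0$ when $\langle b_k,x_i\rangle<0$.

**Lemma A.1.** Let $V=(\frac1m\sum_k\|\dot b_k\|^2)^{1/2}$.

(i) We have $s_ka_k\ge\sqrt3/2$ at all times.

(ii) We have $\dot{\mathcal L}\le-V^2$ almost everywhere.

(iii) Take the exponential loss and suppose Assumption 3.1 holds. If each point has at least $\phi m$ active neurons, then $V\ge\frac{\sqrt3}2\phi\gamma\mathcal L$.

*Proof.* (i) By (2), $a_k^2-\nu\|b_k\|^2$ is constant. Hence $a_k^2\ge3/4$, and $a_k$ keeps its sign.

(ii) An absolutely continuous function has derivative zero almost everywhere on its zero set. Thus $\frac d{dt}\sigma(\langle b_k,x_i\rangle)=\chi_{ik}\langle\dot b_k,x_i\rangle$ almost everywhere. Substituting (2) gives
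$$\dot{\mathcal L}=-V^2-\frac\nu m\sum_k\Big(\sum_ir_iy_i\sigma(\langle b_k,x_i\rangle)\Big)^2.$$

(iii) By Cauchy–Schwarz and $\sum_ir_i=\mathcal L$,
$$V\ge\frac1m\sum_ks_k\langle u,\dot b_k\rangle=\frac1m\sum_{i,k}|a_k|\chi_{ik}r_iy_i\langle u,x_i\rangle\ge\frac{\sqrt3}2\phi\gamma\mathcal L.\qquad\square$$

**Lemma A.2 (Initialization).**

(i) With probability at least $1-ne^{-m/512}$, each $x_i$ has at least $m/16$ neurons with $\langle b_k(0),x_i\rangle\ge\kappa\|x_i\|/2$.

(ii) With probability at least $1-\delta$, we have $\max_i|q_i(0)|\le C\kappa\sqrt{\log(2n/\delta)/m}$.

(iii) Let $P$ be the orthogonal projection onto a fixed plane. With probability at least $1-4m^{-3}$, we have $\max_k\|Pb_k(0)\|\le\Lambda\kappa$.

*Proof.* For a unit vector $x$, the variable $X=\langle b_k(0),x\rangle/\kappa$ is symmetric with variance one, and its even moments are at most those of a standard Gaussian.

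The Paley–Zygmund inequality gives $\mathbb P(X\ge1/2)\ge3/32$, so (i) follows from Hoeffding's inequality.

Since $\sum_ks_k=0$, each $q_i(0)$ is an average of $m$ independent centered variables of sub-Gaussian norm $O(\kappa)$. This gives (ii).

Finally, $\mathbb P(\|Pb_k(0)\|>s\kappa)\le4e^{-s^2/4}$. Take $s=4\sqrt{\log m}$, apply a union bound, and recall that $\|b_k(0)\|=\kappa\sqrt d$. $\square$

The same proof covers Gaussian initialization with $\Lambda=4\sqrt{\log m}$.

## B Proofs of the Convergence Guarantees

**Proof of Theorem 4.1.** By Lemma A.2 and the assumption on $m$, with probability at least $1-\delta$ the event in Lemma A.2(i) holds and $\mathcal L(0)\le e^{\gamma\kappa/840}$.

Let $T$ be the first time at which
$$\Big(\frac1m\sum_k\|b_k(t)-b_k(0)\|^2\Big)^{1/2}=\frac\kappa{12},$$
with $T=\infty$ if this never happens. Before $T$, at most $m/36$ neurons are at distance $\kappa/2$ or more from their initial positions. Each point therefore has at least $m/16-m/36\ge m/30$ active neurons. Lemma A.1 gives $V\ge\gamma\mathcal L/35$, and so
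$$\dot{\mathcal L}\le-(\gamma\mathcal L/35)^2,\qquad \frac d{dt}\log\mathcal L\le-\frac{\gamma V}{35}\qquad(t<T).$$

The first inequality yields $\mathcal L(t)\le35^2/(\gamma^2t)$ for $t<T$. If $T$ is finite, then $\int_0^TV\,dt\ge\kappa/12$. The second inequality then yields
$$\mathcal L(T)\le\mathcal L(0)e^{-\gamma\kappa/420}\le e^{-\gamma\kappa/840}.$$
The loss is nonincreasing, which proves (S1).

Under the hypothesis of (S2), eventually $\mathcal L<\min_i\pi_i$. From then on every $q_i$ is positive, so every point has an active neuron. Lemma A.1 with $\phi=1/m$ gives $\dot{\mathcal L}\le-\frac34(\gamma\mathcal L/m)^2$. Hence $\mathcal L\to0$. $\square$

Corollary 4.5(S1) is the case $\pi_i=1/n$.

**Proof of Theorem 4.3(S1).** Write $z_i=y_ix_i$. Its component along $u$ is at least $1/\sqrt2$, and its orthogonal component has norm at most $1/\sqrt2$. Hence $\langle z_i,z_j\rangle\ge0$ for all $i,j$. By (2), each $s_k\langle b_k,z_i\rangle$ is nondecreasing.

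With probability at least $1-n2^{-m/2}$, each $x_i$ initially has an active neuron with $s_k=y_i$. That neuron stays active. Lemma A.1 with $\phi=1/m$ now gives $\mathcal L\to0$. $\square$

## C Proof of the Three-phase Abandonment Dynamics

Fix a plane with orthogonal projection $P$. Let $e(\varphi)$ denote its unit vector at angle $\varphi$. Fix $\Delta\in(0,1/4]$ and a tolerance $0<\omega\le\min\{1/50,\Delta/4\}$.

**Definition C.1.** A *trap* with parameters $p,p'>0$ and $\rho\in(0,1]$ is a dataset made of two kinds of points.

- **Drivers** are unit vectors in the plane. They form groups $G_1,G_2$ with label $+1$ and $G_3$ with label $-1$. We identify a driver with its signed vector $z=yx$. The angles of these signed vectors are within $\omega$ of $-2\Delta$, $2\Delta$ and $-\Delta$, respectively. Each group has total weight in $[p,(1+\omega)p]$.
- **Hidden points** have arbitrary labels and total weight $p'$. They have the form $x_j=\rho e(\varphi_j)+v_j$, where
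$$\Big|\varphi_j+\frac\pi2+\frac\Delta2\Big|\le\frac\Delta3,\qquad Pv_j=0,\qquad\sum_{l\text{ hidden}}\pi_l|\langle v_l,v_j\rangle|\le p'\rho^2 .$$

Only Theorem 4.4 uses $v_j\ne0$.

**Proposition C.2.** There are $\omega,C_0>0$, depending only on $\Delta$, with the following property. Consider a trap and a number $K>0$ such that
$$\nu K^2\le\tfrac14,\qquad \rho p'\le p\,e^{-C_0(1+K)}.\tag{3}$$
Suppose the initialization satisfies two conditions.

**(I1)** For all $k$ and all hidden $j$, we have $\|Pb_k(0)\|\le K$ and $|\langle b_k(0),v_j\rangle|\le\rho K$.

**(I2)** For each driver group, at least $m/8$ neurons whose sign equals its label are active on the entire group.

Then every trajectory abandons all hidden points, and $q_i\to\infty$ for every driver.

The rest of this appendix proves the proposition.

### C.1 Notation and the Initial Time Window

Replace $b_k$ by $b_k/K$, time $t$ by $t/K$, and $\nu$ by $\nu K^2$. Equations (2) keep their form, with residuals $r_i=\pi_i\lambda(Kq_i)$. Now $\nu\le1/4$, and (I1) holds with $1$ in place of $K$. Define
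$$w_k=s_kPb_k,\qquad\alpha_k=|a_k|,\qquad o_k=\max_j|\langle b_k,v_j\rangle|/\rho,\qquad E_k=\alpha_k^2-\nu\|w_k\|^2.$$

Let $F_i$ be the sum of the residuals in $G_i$, and put
$$R_i(t)=\int_0^tF_i\,ds,\qquad\tau=R_1+R_2+R_3 .$$
Let $\lambda_*$ be the largest value of $\lambda(Kq_j)$ over the hidden points. Then
$$\dot w_k=\alpha_k\Big(\sum_{l\text{ driver}}\chi_{lk}r_lz_l+H_k\Big),\qquad\|H_k\|\le\rho p'\lambda_*.\tag{4}$$

We will choose a number $N\ge1$ depending only on $\Delta$. Given $N$, set $B=3e^{3N}$. We then choose $\omega$ sufficiently small in terms of $\Delta$, with
$$12B^2N\omega\le1,\tag{5}$$
and finally choose $C_0>\max\{2B^2,\log(2/\omega)\}$. The constants used below to select $N$ do not depend on $N$, $\omega$ or $C_0$.

**Lemma C.3.** The function $\tau$ reaches $N$ at a finite time $T$. On $[0,T]$,
$$\rho p'\lambda_*\le\omega\min_iF_i,\tag{6}$$
and every neuron satisfies
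$$\alpha_k+\|w_k\|+o_k\le3e^{3\tau},\qquad o_k\le2,\qquad|E_k-1|\le2\nu.\tag{7}$$
In particular, $\alpha_k\le2+\|w_k\|/2$.

*Proof.* While (6) holds, equations (2) and Definition C.1 give
$$\|\dot w_k\|\le2\alpha_k\dot\tau,\qquad|\dot o_k|\le\omega\alpha_k\dot\tau,\qquad|\dot\alpha_k|\le\nu(2\|w_k\|+o_k)\dot\tau .$$
Grönwall's inequality gives the first bound in (7). As long as $\tau\le N$, every point therefore has $|q_i|\le B^2$. By (1),
$$F_i\ge\tfrac12p\,e^{-KB^2},\qquad\lambda_*\le e^{KB^2}.$$
Together with (3), these bounds make (6) strict. They also hold at time zero, so (6) persists until $\tau=N$. The lower bound on $F_i$ shows that this happens in finite time.

Finally, $|\dot E_k|\le2\nu\omega\alpha_ko_k\dot\tau$, while $o_k(0)\le1$ and $|E_k(0)-1|\le\nu$. Integrating and using (5) proves the other bounds in (7). $\square$

### C.2 Phase I: Sweeping

A neuron is active on a driver $z$ of its own sign when $\langle w_k,z\rangle>0$. It is active on a driver of the opposite sign when $\langle w_k,z\rangle<0$. Call it **settled** if $\langle w_k,z\rangle>0$ for every driver $z$.

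**Lemma C.4.** If $Pb\ne0$, then $b$ is active on an entire driver group. Moreover, on $[0,T]$, every neuron and every driver $z$ satisfy
$$\langle\dot w_k,z\rangle\ge\max\Big\{\frac{\mu_k}4,\frac{\|\dot w_k\|}3\Big\},\qquad\text{where }\ \mu_k:=\sum_{l\text{ driver}}\chi_{lk}r_l\ge\min_iF_i.\tag{8}$$

*Proof.* Suppose $b$ is active on no entire group. Then there are $z'\in G_1$, $z''\in G_2$ and $z\in G_3$ with
$$\langle b,z'\rangle\le0,\qquad\langle b,z''\rangle\le0,\qquad\langle b,z\rangle\ge0.$$
The vector $z$ is a combination of $z'$ and $z''$ with strictly positive coefficients. Hence $\langle b,z'\rangle=\langle b,z''\rangle=0$, and $Pb=0$.

By (G), it follows that $\mu_k\ge\min_iF_i$, even when $w_k=0$. By (6), we then have $\|H_k\|\le\omega\mu_k$. Any two signed drivers have inner product at least $1/2$, so (4) gives
$$\langle\dot w_k,z\rangle\ge(\tfrac12-\omega)\alpha_k\mu_k,\qquad\|\dot w_k\|\le(1+\omega)\alpha_k\mu_k .$$
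Since $\alpha_k\ge\sqrt3/2$, this proves (8). $\square$

Thus a settled neuron stays settled on $[0,T]$. Since $\langle w_k(0),z\rangle\ge-1$, a neuron travels a distance of at most $3$ before settling. Every unsettled neuron therefore has $\|w_k\|\le4$ and $\alpha_k\le4$.

When $K$ is large, the $F_i$ can differ by exponentially large factors. The next lemma shows that each group nevertheless exerts a definite amount of force over time.

**Lemma C.5.** For every $N_0$, there is $N_0'=N_0'(\Delta,N_0)$ with the following property. If $t_0\le t\le T$, $\tau(t_0)\le N_0$ and $\tau(t)\ge N_0'$, then $R_i(t)-R_i(t_0)>1/4$ for $i=1,2,3$.

*Proof.* Constants in this proof depend only on $\Delta$ and $N_0$. Put $D_i(s)=R_i(s)-R_i(t_0)$. We establish three facts for $s\in[t_0,t]$.

**(a)** *If $D_1$ and $D_2$ are bounded, then $q$ is bounded above on $G_1\cup G_2$. If $D_3$ is bounded, then $q$ is bounded above on $G_3$.*

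A settled positive neuron satisfies $\|\dot w_k\|\le(4+\|w_k\|)(F_1+F_2)$. Grönwall's inequality and (7) therefore bound all positive neurons. Negative neurons can only decrease $q$ on $G_1\cup G_2$. The second claim follows in the same way.

**(b)** *We have $\min_{G_i}q\ge cD_i-C$.*

The $m/8$ neurons given by (I2) stay active on all of $G_i$. By (8), they satisfy $\langle w_k,z\rangle\ge D_i/4$ for $z\in G_i$. Every neuron that contributes negatively is unsettled, and hence bounded.

**(c)** *If $D_1\le1/4$, then $\min_{G_2}q-\max_{G_1}q\ge cD_2-C$. The same holds with $1$ and $2$ exchanged.*

For a positive neuron, let $A_i=\int\alpha_kF_i$, where the integral runs over the times in $[t_0,s]$ at which it is settled. By (4) and (6),
$$\big\|w_k(s)-A_1e(-2\Delta)-A_2e(2\Delta)\big\|\le C+2\omega(A_1+A_2).\tag{9}$$
Thus $\alpha_k\le C+A_1+A_2$ throughout $[t_0,s]$. Since $D_1\le1/4$, we get $A_1\le\frac14(C+A_1+A_2)$, that is, $A_1\le C+A_2/3$. For $\omega$ small in terms of $\Delta$, equation (9) now gives
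$$\langle w_k(s),z''-z'\rangle\ge cA_2-C\qquad(z'\in G_1,\ z''\in G_2).$$

A bound of the same form holds after multiplying the left side by $\alpha_k$. Indeed, $\alpha_k\ge\sqrt3/2$, and whenever the left side is negative, $A_2$ and hence $\alpha_k$ are bounded.

So each positive neuron contributes at least $(cA_2-C)/m$ to $q(z'')-q(z')$. This includes the unsettled ones, for which $A_2=0$. Settled negative neurons contribute zero, and unsettled ones contribute $O(1/m)$ each. The $m/8$ positive neurons active on all of $G_2$ have $\|w_k(s)\|\ge D_2/4$, so (9) gives $A_2\ge cD_2-C$ for them. Summing over neurons proves (c).

To finish, note that $\lambda$ is decreasing and the group weights are nearly equal. Therefore
$$\min_{G_j}q\ge\max_{G_i}q\quad\Longrightarrow\quad F_j\le(1+\omega)F_i.\tag{10}$$

Suppose $D_1(t)\le1/4$. By (c) and (10), we have $F_2\le2F_1$ once $D_2$ exceeds a constant. Hence $D_2(t)\le C$. By (a), $q$ is bounded above on $G_1$. By (b) and (10), we have $F_3\le2F_1$ once $D_3$ exceeds a constant. Hence $D_3(t)\le C$.

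The case $D_2(t)\le1/4$ is symmetric. If $D_3(t)\le1/4$, then (a), (b) and (10) bound $D_1(t)$ and $D_2(t)$ in the same way. In every case $\tau(t)\le C$, and any larger $N_0'$ has the required property. $\square$

By iterating Lemma C.5, we can make all three $R_i$ grow by any prescribed amount while $\tau$ stays below a constant. That constant depends only on $\Delta$, the amount, and a bound on the starting value of $\tau$. We use this four times below, and take $N$ large enough for all four uses.

Choose $t'$ so that every $R_i(t')\ge5$. Then choose $t_1$ so that every $R_i$ grows by a further $5$ on $[t',t_1]$. We claim that **every neuron is settled at $t_1$**.

If $w_k(t')=0$, this follows from (8). Otherwise the neuron is active on an entire group at $t'$. By monotonicity, it is active on that group throughout $[0,t']$ if their signs differ, and throughout $[t',t_1]$ if they agree. In either case, (8) increases every $\langle w_k,z\rangle$ by at least $5/4$. This proves the claim.

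### C.3 Phase II: Condensation

From now on, constants depend only on $\Delta$. Put $\beta=\frac14\sin(\Delta/6)$ and require $4\omega\le\beta$. For $t\ge t_1$, let $\psi_k\in(-\pi/2,\pi/2)$ be the angle of $w_k$.

**Step I. Positive neurons acquire a common direction.** After $t_1$, all positive neurons receive the same driver force $g=\sum_{l\in G_1\cup G_2}r_lz_l$:
$$\dot w_k=\alpha_k(g+H_k),\qquad\dot\alpha_k=\nu(\langle w_k,g\rangle+\zeta_k).$$
The term $\zeta_k$ comes from the hidden points and satisfies $|\zeta_k|\le\omega B\dot\tau$. For two positive neurons, define
$$I_{kl}=\|w_k-w_l\|^2-\frac{(\alpha_k-\alpha_l)^2}\nu,$$
omitting the second term if $\nu=0$. The terms containing $g$ cancel in its derivative:
$$\dot I_{kl}=2\langle w_k-w_l,\alpha_kH_k-\alpha_lH_l\rangle-2(\alpha_k-\alpha_l)(\zeta_k-\zeta_l).\tag{11}$$
Thus $|\dot I_{kl}|\le12B^2\omega\dot\tau$. By (5) and (7), we have $I_{kl}\le I_{kl}(t_1)+1\le C$ on $[t_1,T]$.

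Since $\alpha_k$ is the norm of $(\sqrt{E_k},\sqrt\nu\|w_k\|)$, the triangle inequality and (7) give
$$(\alpha_k-\alpha_l)^2\le8\nu^2+\nu(\|w_k\|-\|w_l\|)^2 .$$
It follows that
$$\|w_k\|\,\|w_l\|\,\|e(\psi_k)-e(\psi_l)\|^2\le I_{kl}+2\le C.\tag{12}$$

By (8) and Lemma C.5, all norms $\|w_k\|$ exceed any prescribed constant from some time on, and $\tau$ is bounded at that time. Hence there is $t_2\ge t_1$ with $\tau(t_2)\le C$ such that
$$|\psi_k-\psi_l|\le\beta\qquad\text{for all positive }k,l\text{ and all }t\in[t_2,T].\tag{13}$$

**Step II. Locating the two directions.** Suppose a positive neuron has $\psi_k>2\beta$ at some time after $t_2$. By (13), every positive neuron then has angle greater than $\beta>\omega$. Each is thus closer to every vector of $G_2$ than to any vector of $G_1$. Negative neurons are inactive on both groups, so (10) gives $F_2\le(1+\omega)F_1$.

The component of $g+H_k$ along $e(\pi/2)$ is then at most $3\omega(F_1+F_2)$. Its component along $e(0)$ is at least $\frac34(F_1+F_2)$. So the angle of $\dot w_k$ lies in $(-\pi/2,\beta]$. This shows that
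$$\langle w_k,e(2\beta+\pi/2)\rangle=\|w_k\|\sin(\psi_k-2\beta)$$
is nonincreasing whenever it is positive. The reflected argument applies when $\psi_k<-2\beta$.

A settled negative neuron is active on no driver outside $G_3$. The angle of its velocity is therefore always within $3\omega$ of $-\Delta$, and the same monotonicity holds around that direction.

Let $\psi_k^*=0$ for positive neurons and $\psi_k^*=-\Delta$ for negative ones. We have proved
$$\|w_k\|\sin\big(|\psi_k-\psi_k^*|-2\beta\big)\le3e^{3\tau(t_2)}\le C\qquad\text{on }[t_2,T].\tag{14}$$

Use (8) and Lemma C.5 once more, and choose $N$ so that at time $T$,
$$\langle w_k,z\rangle\ge W:=\max\{C/\sin\beta,\ 3/\beta\}\quad\text{for all }k\text{ and all drivers }z,\tag{15}$$
where $C$ is the constant in (14). Then $\|w_k\|\ge W$, and (14) gives $|\psi_k-\psi_k^*|\le3\beta$.

### C.4 Phase III: Abandonment

By Definition C.1, every hidden point satisfies
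$$\langle e(\varphi_j),e(0)\rangle\le-4\beta,\qquad\langle e(\varphi_j),e(-\Delta)\rangle\ge4\beta .$$
Recall that $Pb_k=s_kw_k$. The bounds (14), (15) and $o_k\le2$ therefore imply
$$\langle b_k,x_j\rangle\le\rho(-\beta\|w_k\|+2)\le-\rho\qquad\text{for all }k\text{ and all hidden }j.\tag{16}$$
In particular, (16) holds at $T$.

Let $[T,T^*)$ be the maximal interval on which all neurons are settled and all hidden preactivations are negative. On this interval $H_k=0$ and $\zeta_k=0$. Hence $o_k$ and $E_k$ are constant, as is $I_{kl}$ by (11), and every $\langle w_k,z\rangle$ is nondecreasing.

It follows that (12), (13) and (15) persist. The proof of (14) used (6) only to bound $H_k$, so (14) persists too. Thus (16) holds throughout $[T,T^*)$. The bounds (15) and (16) stay away from zero, so continuity forces $T^*=\infty$. All hidden points are abandoned.

After $T$, each $\alpha_k$ is nondecreasing, and each driver is seen by exactly the $m/2$ neurons of its own sign. Hence $\dot q_i\ge c\,\pi_i\lambda(Kq_i)$ for every driver, which forces $q_i\to\infty$. This proves Proposition C.2. $\square$

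### C.5 Gradient Descent

Take $\nu=0$, the logistic loss, and a step size $\eta\le K$. Since $\lambda\le1$, after the rescaling in C.1 each step moves a neuron by at most $1$ and increases $\tau$ by at most $1$.

Read all statements at the iterates, with integrals replaced by sums. Inequality (8) then holds for increments. The proof needs four adjustments.

1. A neuron travels at most $4$, rather than $3$, up to its first settled iterate.
2. A threshold for $\tau$ or $D_i$ can be exceeded by at most $1$.
3. In place of (11), we use that $w_k-w_l$ changes by at most $2\omega(N+1)$ on $[t_1,T]$ and is constant afterwards.
4. Each linear functional used for (14) does not increase in a step that starts at a positive value. After any other step it is at most $1$.

These adjustments change only constants. Induction over the iterates replaces continuity in C.4. So Proposition C.2 also holds for this iteration.

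## D Proofs of the Failure Results

The direction of $Pb_k(0)$ is uniform, so a neuron is active on a given entire driver group with probability at least $0.49$. By Hoeffding's inequality, (I2) fails with probability at most $3e^{-m/20}$. When all $v_j=0$, Lemma A.2(iii) gives (I1) with $K=\Lambda\kappa$. Both conditions then hold with probability at least $1-\delta_m$.

The condition $\nu K^2\le1/4$ is trivial in the frozen mode and follows from $\Lambda\le\sqrt d$ in the joint mode. For gradient descent, use $K=\max\{\Lambda\kappa,\eta\}$.

Multiplying all inputs by $\rho_0\le1$ is equivalent to replacing $(b_k,\nu,t)$ by $(\rho_0b_k,\nu/\rho_0^2,\rho_0^2t)$. Proposition C.2 therefore applies to a trap scaled by $\rho_0$, with $\rho_0K$ in place of $K$.

Except in the proof of Theorem 4.3(S2), we take $\Delta=1/4$ and use the hidden directions
$$h_\pm=e(-\pi/2-\Delta/2\pm\Delta/4),\qquad\text{with labels }\pm1 .$$
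For $u=e(-\Delta/2)$, we have $\pm\langle u,h_\pm\rangle=\gamma_0:=\sin(1/16)>1/20$. Every driver satisfies $\langle u,z\rangle>1/2$. A trap scaled by $\rho_0$ thus has margin $\rho_0\rho\gamma_0$.

**Proof of Theorem 4.2.** Set
$$s=\frac{\gamma(1+K)}{\gamma_0},\qquad\rho=\min\{1,s\},\qquad\rho_0=\frac\gamma{\gamma_0\rho}\le1 .$$
Take one driver at the center of each group, with weight $p$. Take the hidden points $\rho h_\pm$, each with weight $p'/2$. Scale all five points by $\rho_0$. The margin is $\gamma$, and $\rho_0K\le\max\{1,s\}$.

Choose the weights by
$$3p+p'=1,\qquad p/p'=2\rho\,e^{2C_0\max\{1,s\}} .$$
Then (3) holds with a factor of two to spare, and Proposition C.2 gives (S2).

If $s\le1$, then $p'=(1+6e^{2C_0}s)^{-1}\ge e^{-Cs}$. If $s\ge1$, then $p'\ge\frac17e^{-2C_0s}\ge e^{-Cs}$. This proves (S1). $\square$

**Proof of Theorem 4.3(S2).** Take the three central drivers and one hidden point $e(-\pi/2-\Delta/2)$ with label $+1$, so that $\rho=1$. The signed points have angles in $[-\pi/2-\Delta/2,\,2\Delta]$. Their margin is $\cos(\pi/4+5\Delta/4)$, which is at least $\gamma$ for a sufficiently small $\Delta=\Delta(\gamma)$. Set $p/p'=e^{C_0(1+K)}$ and $3p+p'=1$, and apply Proposition C.2. $\square$

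**Proof of Theorem 4.4.** Put $p=\varepsilon/3$, $p'=1-\varepsilon$ and $\rho=pe^{-2C_0}$. Let $M$ be the smallest even integer with $M\ge\rho^{-2}$, and work in dimension $M+2$.

Use the three central drivers and $M$ equally weighted hidden points
$$x_j=\rho h_{y_j}+\sqrt{1-\rho^2}\,\xi_j .$$
Here half of the labels are positive, and the $\xi_j$ are orthonormal and orthogonal to the plane. This is a trap of unit vectors with margin $\rho\gamma_0=\Omega(\varepsilon)$.

Since $\|b_k(0)\|=\kappa_1\kappa_2$, condition (I1) holds with $K=\kappa_1\kappa_2/\rho$. For a sufficiently small $c$, the hypotheses give $K\le1$. In the joint mode they also give $\nu K^2=(\kappa_1/(\rho\kappa_2))^2\le1/4$. Thus (3) holds, and Proposition C.2 applies. $\square$

**Proof of Corollary 4.5(S2).** Put $\lfloor(n-2)/3\rfloor$ distinct points in each driver group. Between two and four points remain. Make them hidden, with $\rho=1$ and both labels present, at distinct angles $-\pi/2-\Delta/2+y_jt_j$ with $t_j\in[\Delta/4,\Delta/3]$. Scale the dataset by $\rho_0=\gamma/\gamma_0$, so that it has margin $\gamma$.

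The weight condition in (3) follows from
$$4\le\lfloor(n-2)/3\rfloor\exp\big(-C_0(1+\gamma K/\gamma_0)\big).$$
This holds when $n\ge C$ and $\gamma K\le c\log n$. Proposition C.2 completes the proof. $\square$
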